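# On the sharp adaptive posterior pointwise convergence rate of a Gaussian signal

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear functional of a signal, such as its value at a point, is to be recovered in Gaussian white noise. The signal lies in a Sobolev ball of unknown radius and unknown smoothness $\beta>1/2$. We construct a mixture of conjugate priors, free of the smoothness, the radius and the information parameter $n$, whose posterior for the functional contracts at the rate $(\log\log n/n)^{(2\beta-1)/(4\beta)}$ with an explicit constant. No adaptive procedure has a better constant. We also find the exact price of requiring that a prior be independent of $n$ and give positive mass to the Sobolev spaces. For known $\beta$, no such prior attains the minimax posterior rate, and the squared noise level is effectively multiplied by $2\log\log n$. For unknown $\beta$, the multiplier rises from $2\log\log n$ to $4\log\log n$.

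*Keywords:* Adaptation; Hierarchical prior; Iterated logarithm; Linear functional; Posterior convergence rate; Sharp constant.

## 1 Introduction

Let the data $X=X^{(n)}$ be given by
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i=1,2,\dots,\tag{1}$$
with independent standard normal $\xi_i$ and an unknown signal $\theta\in\ell_2$. The object of interest is $\Phi(\theta)=\sum_i b_i\theta_i$, where $b$ is a known bounded sequence. If the $\theta_i$ are the coefficients of a function in the trigonometric basis $\{\phi_i\}$, then $b_i=\phi_i(t)$ gives the value of this function at $t$.

Babenko and Belitser (2009) gave a family of Gaussian priors under which the posterior of $\Phi(\theta)$ contracts at the minimax rate $n^{-(2\beta-1)/(4\beta)}$, uniformly over a Sobolev ball of smoothness $\beta$. These priors depend on $\beta$. All but one of them depend on $n$, and the remaining one gives mass zero to the Sobolev space. Li and Zhao (2002) had shown that no fixed Gaussian prior on that space yields a rate minimax Bayes estimator. For the $\ell_2$-loss, Zhao (2000) removed the analogous obstruction by mixing Gaussian priors. This leaves two questions for the functional. How well can a posterior do when $\beta$ is unknown? And what does it cost to use a fixed prior, Gaussian or not, that charges the parameter space?

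Knapik et al. (2011) extended the theory for known smoothness to inverse problems and credible intervals. Adaptation is more delicate. Sieve priors and likelihood-based empirical Bayes procedures that adapt in $\ell_2$ can lose a power of $n$ for the functional; see Arbel et al. (2013) and Szabó (2015), where a positive result under self-similarity is also given. The best adaptive posterior bounds over full smoothness balls that we know of are those of Hoffmann et al. (2015) and Ročková and Rousseau (2024). They concern Hölder classes, hold uniformly in $t$, and have $n/\log n$ in place of $n$. For the pointwise mean squared risk this logarithm is necessary (Lepski (1990)), and Tsybakov (1998) found the sharp constant on Sobolev classes. Posterior contraction, however, is a statement in probability, and Cai and Low (2006) showed that estimators can avoid the logarithm under probabilistic error. In adaptive testing the price is an iterated logarithm; see Spokoiny (1996) and, for testing at a point, Armstrong (2015).

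In this note we answer both questions, with exact constants. Write the contraction radius as
$$C(\beta,Q)\Big(\frac{2\kappa\log\log n}{n}\Big)^{\frac{2\beta-1}{4\beta}},$$
where $Q$ is the squared radius of the ball and $C(\beta,Q)$ is the explicit constant in (4) below. Let $\beta$ range over an arbitrary set $B\subset(1/2,\infty)$ of packing dimension $d$. Theorems 1 and 2 give the infimum of the attainable values of $\kappa$:

| Procedures allowed | General $B$ | $\beta$ known | $B=(1/2,\infty)$ |
|---|---|---|---|
| all estimators and posteriors | $d$ | $0$ | $1$ |
| priors on the Sobolev spaces, depending on $n$ | $d$ | $0$ | $1$ |
| fixed priors on $\ell_2$ | $d$ | $0$ | $1$ |
| fixed priors charging the Sobolev spaces | $1+d$ | $1$ | $2$ |

The zero entries follow from the theorem of Babenko and Belitser (2009). To our knowledge the other entries are new. Our priors are built for the given functional. Theorem 3 shows that in the last row this is unavoidable: a fixed prior charging a Sobolev space loses a full $\log n$ at almost every point $t$.

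Several of the tools are borrowed. Gaussian blocks with random variances were used for global losses by Gao and Zhou (2016). The constant comes from the modulus of continuity of Donoho and Liu (1991), and the lower bounds use many hypotheses at once, as in adaptive testing. The bound for fixed priors combines the martingale argument of Doob (1949) with the conflict between superefficiency and pointwise minimaxity found by Brown et al. (1997).

## 2 Preliminaries

Let $\|\cdot\|$ be the $\ell_2$-norm and $\|\theta\|_\beta^2=\sum_i i^{2\beta}\theta_i^2$. Put $\Theta_\beta=\{\theta:\|\theta\|_\beta<\infty\}$ and $\Theta_\beta(Q)=\{\theta:\|\theta\|^2_\beta\le Q\}$. Throughout, $\beta>1/2$, the sequence $b$ is bounded, and
$$\lim_{N\to\infty}N^{-1}\sum_{i\le N}b_i^2=v\in(0,\infty).\tag{2}$$

**Remark 1.** For $\phi_1=1$, $\phi_{2l}(t)=\sqrt2\cos(2\pi lt)$, $\phi_{2l+1}(t)=\sqrt2\sin(2\pi lt)$ and $b_i=\phi_i(t)$, condition (2) holds with $v=1$ for every $t$. The upper bounds below use only that the limit superior in (2) is at most $v$. With $v=1$ they therefore cover every $b$ with $|b_i|\le1$, which is the setting of Babenko and Belitser (2009).

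The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the signal within its ball. By the Cauchy–Schwarz inequality, for $N\ge1$,
$$\sum_{i\le N}|b_i\theta_i|\lesssim N^{1/2}\|\theta\|,\qquad \sum_{i\ge N}|b_i\theta_i|\lesssim N^{1/2-\beta}\Big(\sum_{i\ge N}i^{2\beta}\theta_i^2\Big)^{1/2}.\tag{3}$$
Where the series for $\Phi$ diverges, we set $\Phi=0$. The laws $P_\theta$, $\theta\in\ell_2$, of $X$ are mutually equivalent. Hence any prior on $\ell_2$ has a posterior that is determined almost surely under each of them.

Write $L=L_n=\log\log n$, and define
$$\omega(\beta,Q,\varepsilon)=C_\beta v^{1/2}Q^{\frac1{4\beta}}\varepsilon^{1-\frac1{2\beta}},\qquad C_\beta^2=\frac{\pi(2\beta-1)^{\frac1{2\beta}-1}}{\sin(\pi/(2\beta))},$$
$$\rho_n(\beta,Q,a)=\omega\big(\beta,Q,\sqrt{2aL/n}\big)=C_\beta v^{1/2}Q^{\frac1{4\beta}}\Big(\frac{2a\log\log n}{n}\Big)^{\frac{2\beta-1}{4\beta}}.\tag{4}$$
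In terms of the critical frequency $N_n(\beta)=(n/L)^{1/(2\beta)}$,
$$\rho_n(\beta,Q,a)\asymp N_n(\beta)^{1/2-\beta}=\big(N_n(\beta)L/n\big)^{1/2}.\tag{5}$$
Both (3) and (5) are uniform for $\beta$ in compact subsets of $(1/2,\infty)$.

For a sequence of priors $\Pi_n$ let
$$F_n(\beta,Q,a)=\sup_{\theta_0\in\Theta_\beta(Q)}E_{\theta_0}\Pi_n\big(|\Phi(\theta)-\Phi(\theta_0)|>\rho_n(\beta,Q,a)\,\big|\,X\big).$$
The sequence *attains $\kappa$ on $B$* if $F_n(\beta,Q,a)\to0$ for all $\beta\in B$, $Q>0$ and $a>\kappa$. A prior is *fixed* if it does not depend on $n$.

For a nonempty bounded $A\subset\mathbb R$, let $\mathcal P(A,\delta)$ be the largest size of a $\delta$-separated subset of $A$. The upper box dimension of $A$ is $\overline{\dim}A=\limsup_{\delta\to0}\log\mathcal P(A,\delta)/\log(1/\delta)$. Since $\mathcal P$ is monotone in $\delta$, along some sequence of integers $K\to\infty$,
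$$A\text{ has a }\tfrac{\log K}{K}\text{-separated subset }A_K\text{ with }|A_K|\ge K^{\overline{\dim}A-o(1)}.\tag{6}$$
The packing dimension $\dim_PB$ is the infimum of $\sup_r\overline{\dim}B_r$ over countable covers of $B$ by bounded sets $B_r$; see Falconer (2003, Chapter 3). The packing dimension of a countable union is the supremum of the packing dimensions. It is $0$ for countable sets and $1$ for nondegenerate intervals.

From now on $B\subset(1/2,\infty)$ is a nonempty set and $d=\dim_PB$.

## 3 Main results

We first describe the priors. Put
$$h_m=\big\lceil(\log\log(m+2))^{1/2}\big\rceil,\qquad t_1=0,\qquad t_{m+1}=t_m+h_m.$$
The $m$th *block* is $\{i:t_m\le\log i<t_{m+1}\}$. Dividing $[t_m,t_{m+1})$ into $h_m^2$ intervals of length $1/h_m$ divides the block into *cells*. Let $H_m$ be the span of the restrictions of $b$ to these cells, let $\nu_m=\dim H_m\le h_m^2$, and let $\Gamma_m$ be the orthogonal projection onto $H_m$. Then $\Gamma_mb$ is the restriction of $b$ to the block. Therefore $\|\Gamma_mb\|^2\lesssim e^{t_{m+1}}$, and $\Phi(\theta)=\sum_m\Phi(\Gamma_m\theta)$ for $\theta\in\Theta_\beta$.

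Let $(p_{m,k})_{m\ge1,k\ge0}$ be positive numbers with total sum at most $1/2$. Put $V_0=0$. Let $V_1,V_2,\dots$ be independent, with $V_m=e^{-k}$ with probability $p_{m,k}$ and $V_m=0$ with the remaining probability. The associated prior $\Pi$ is the law of
$$\theta=\sum_{m\ge1}(V_{m-1}+V_m)^{1/2}\,\Gamma_mZ,\tag{7}$$
where $Z$ is a sequence of independent standard normal variables, independent of $V$.

**Remark 2.** By the Borel–Cantelli lemma, $\theta$ has finitely many nonzero coordinates almost surely. Thus $\Pi(\Theta_\beta)=1$ for every $\beta$. Each $V_m$ acts on two adjacent blocks, so that a wide band around any frequency can be switched on by a single variable. This overlap is what gives the sharp constant.

Put $u_m=n(V_{m-1}+V_m)$ and $Y_m=\sqrt n\,\Gamma_mX$. By conjugacy, the blocks are independent given $(V,X)$, with
$$\Gamma_m\theta\mid V,X\sim\mathcal N\Big(\frac{u_m}{1+u_m}\Gamma_mX,\ \frac{u_m}{n(1+u_m)}\Gamma_m\Big).\tag{8}$$
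The likelihood of $V$ with respect to $P_0$ is $\prod_m\lambda_m(u_m)$, where
$$\lambda_m(u)=(1+u)^{-\nu_m/2}\exp\Big(\frac{u\|Y_m\|^2}{2(1+u)}\Big).\tag{9}$$

Three lemmas lead to the upper bound. The first is a form of the classical computation of the modulus of continuity.

**Lemma 1.** (i) *As $\varepsilon\to0$, $\ \sup\{|\Phi(\theta)|:\theta\in\Theta_\beta(Q),\|\theta\|\le\varepsilon\}\le(1+o(1))\,\omega(\beta,Q,\varepsilon)$.*

(ii) *Let $1/2<\beta_1\le\beta_2$, $Q>0$ and $0<\gamma<1$. There is $C_0$ such that, for all small $\varepsilon$ and all $\beta\in[\beta_1,\beta_2]$, some $g\in\Theta_\beta(Q)$ supported in $[\varepsilon^{-1/\beta}/C_0,\,C_0\varepsilon^{-1/\beta}]$ satisfies $\|g\|\le\varepsilon$ and $\Phi(g)\ge\gamma\,\omega(\beta,Q,\varepsilon)$.*

*Proof.* Let $\psi(x)=(1+x^{2\beta})^{-1}$ and $I_\beta=\int_0^\infty\psi=\pi/(2\beta\sin(\pi/(2\beta)))$. By (2), as $N\to\infty$,
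$$\sigma_N:=\sum_ib_i^2\psi(i/N)=\int_0^\infty\Big(\sum_{i\le Nx}b_i^2\Big)(-\psi'(x))\,dx=(1+o(1))\,vI_\beta N,$$
uniformly in $\beta\in[\beta_1,\beta_2]$. The Cauchy–Schwarz inequality gives
$$\Phi(\theta)^2\le\sigma_N\big(\|\theta\|^2+N^{-2\beta}\|\theta\|_\beta^2\big),$$
with equality for multiples of $g^N=(b_i\psi(i/N))_i$. The function $N\mapsto vI_\beta N(\varepsilon^2+QN^{-2\beta})$ has minimum $\omega(\beta,Q,\varepsilon)^2$, attained at $N=((2\beta-1)Q/\varepsilon^2)^{1/(2\beta)}$. This proves (i).

The ratio $\|g^N\|_\beta^2/\|g^N\|^2$ is continuous in $(\beta,N)$. It tends to infinity with $N$, because $\|g^N\|\to\infty$ while the coordinates stay bounded. So for small $\varepsilon$ it equals $Q/\varepsilon^2$ at some $N\ge1$, and this $N$ tends to infinity uniformly in $\beta$ as $\varepsilon\to0$. The positive multiple $g$ of $g^N$ with $\|g\|=\varepsilon$ has $\|g\|_\beta^2=Q$ and
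$$\Phi(g)^2=\sigma_N(\varepsilon^2+QN^{-2\beta})\ge(1-o(1))\,\omega(\beta,Q,\varepsilon)^2.$$
By (3), deleting the coordinates outside the stated interval changes $\Phi(g)$ by at most a constant times $(C_0^{-1/2}+C_0^{1/2-\beta_1})\varepsilon^{1-1/(2\beta)}$. Taking $C_0$ large gives (ii). $\square$

The second lemma bounds the part of the data in two adjacent blocks that the posterior leaves unfitted. Put
$$R_m=\frac{\|Y_m\|^2}{1+u_m}+\frac{\|Y_{m+1}\|^2}{1+u_{m+1}}.$$

**Lemma 2.** *For $m\ge1$ and $k\ge0$ let $u=ne^{-k}$ and*
$$r_{m,k}=\frac{\|Y_m\|^2+\|Y_{m+1}\|^2}{1+u}+(\nu_m+\nu_{m+1})\log(1+u)+2\log\frac1{p_{m,k}}.$$
*Then $\Pi(R_m>r_{m,k}+2x\mid X)\le e^{-x}$ for all $x\ge0$. In particular, the posterior mean of $R_m$ is at most $r_{m,k}+2$.*

*Proof.* Condition also on all $V_l$ with $l\ne m$. By (9), the likelihood of $V_m$ is proportional to
$$(1+u_m)^{-\nu_m/2}(1+u_{m+1})^{-\nu_{m+1}/2}e^{-R_m/2}.$$
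Let $c$ be the product of the first two factors at $V_m=0$. The display is always at most $ce^{-R_m/2}$. At $V_m=e^{-k}$ we have $u_m,u_{m+1}\ge u$, and each of $1+u_m$, $1+u_{m+1}$ is at most $1+u$ times its value at $V_m=0$. So the display at $V_m=e^{-k}$, multiplied by $p_{m,k}$, is at least $ce^{-r_{m,k}/2}$. Bayes' formula gives the claim. $\square$

**Lemma 3.** *Let $\beta>1/2$ and $\kappa\ge0$. Suppose that the numbers $p_{m,k}$, which may depend on $n$, satisfy the following for large $n$:*

(A1) *$p_{m,k}\ge(\log n)^{-5}$ for all $m,k\le\log n$;*

(A2) *$\sum_{m\ge\sqrt{\log n}}\sum_kp_{m,k}\le e^{-\sqrt L/2}$;*

(A3) *for some integers $k_n=\log(n/L)+O(1)$, we have $p_{m,k_n}\ge(\log n)^{-\kappa-o(1)}$ uniformly over $m$ with $|t_m-k_n/(2\beta)|\le\log k_n$.*

*Then the priors (7) satisfy $F_n(\beta,Q,a)\to0$ for all $Q>0$ and $a>\kappa$.*

*Proof.* Unless indicated otherwise, $E$ and $o_P$ refer to the joint law in which $X\sim P_{\theta_0}$ and $(V,\theta)$ is drawn from the posterior. All bounds are uniform in $\theta_0\in\Theta_\beta(Q)$.

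Write $\rho=\rho_n(\beta,Q,a)$, $N=N_n(\beta)$, $T=\log N$ and $\Delta_m=T-t_m$. Let $h=h_{\lceil\log n\rceil}$. Then $h=O(\sqrt{\log L})$, so $e^{h}=L^{o(1)}$. Choose $j$ so that $t_{j+1}$ is closest to $T$, and let $M$ be the first index with $t_M\ge T+\frac12\log L$. Since $m-1\le t_m\le mh_m$ and $\beta>1/2$, for large $n$ we have $j<M$ and $\sqrt{\log n}\le M\le\log n-1$. Moreover,
$$h_j\to\infty,\qquad \tfrac12h_j\le\Delta_j\le2h,\qquad t_{j+2}\ge T+\tfrac12h_j,\qquad t_{M+1}\le T+\tfrac12\log L+2h.\tag{10}$$
For every $m$,
$$n\sum_{l\ge m}\|\Gamma_l\theta_0\|^2\le Qne^{-2\beta t_m}=QLe^{2\beta\Delta_m}.\tag{11}$$

*Step 1: the blocks beyond $M$ are switched off.* Let $\mathcal A$ be the event that $V_m>0$ for some $m\ge M$. Let $W$ be the prior expectation of $1_{\mathcal A}\prod_{m>M}\lambda_m(u_m)$, with $X$ held fixed. This integrand involves only the $V_m$ with $m\ge M$. By (9),
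$$\lambda_M(u_M)\le e^{\|Y_M\|^2/2}\lambda_M(nV_{M-1}).$$
Use this in the numerator of Bayes' formula, and restrict the denominator to $\mathcal A^c$. Since the $V_m$ are independent and $\Pi(\mathcal A^c)\ge1/2$, we obtain
$$\Pi(\mathcal A\mid X)\le2e^{\|Y_M\|^2/2}\,W.$$
By (A2), $E_0W=\Pi(\mathcal A)\le e^{-\sqrt L/2}$. The variable $W$ depends only on $(Y_m)_{m>M}$. By (11), the likelihood ratio of $P_{\theta_0}$ to $P_0$ for these observations has second moment at most $\exp(QL^{1-\beta})$ under $P_0$. The Markov and Cauchy–Schwarz inequalities give
$$P_{\theta_0}\big(W>e^{-\sqrt L/4}\big)\le\exp\big(-\sqrt L/8+QL^{1-\beta}/2\big)\to0,$$
because $1-\beta<1/2$. Also $E\|Y_M\|^2\le QL^{1-\beta}+h^2=o(\sqrt L)$. Hence $\Pi(\mathcal A\mid X)=o_P(1)$.

*Step 2: reduction to the bias.* Put $\eta_m=\Gamma_m\theta_0/(1+u_m)$. On $\mathcal A^c$ we have $u_m=0$ for $m>M$, so (8) gives
$$\Phi(\theta)-\Phi(\theta_0)=-\sum_{m\ge1}\Phi(\eta_m)+n^{-1/2}\sum_{m\le M}\frac{u_m}{1+u_m}\langle\Gamma_mb,\xi\rangle+\zeta.$$
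Here $\zeta$, given $(V,X)$, is centred normal with variance at most $n^{-1}\sum_{m\le M}\|\Gamma_mb\|^2$. Bound $u_m/(1+u_m)$ by one. The expected absolute values of the last two terms on $\mathcal A^c$ are then each at most
$$n^{-1/2}\sum_{m\le M}\|\Gamma_mb\|\lesssim(N/n)^{1/2}L^{1/4}e^{h}=o(\rho),$$
by (10) and (5). It remains to bound $\sum_m\Phi(\eta_m)$.

*Step 3: the blocks other than $j$ and $j+1$.* By (3), (10) and (5),
$$\sum_{m\ge j+2}|\Phi(\eta_m)|\lesssim e^{-(\beta-1/2)t_{j+2}}=o(\rho).$$
For $m<j$ apply Lemma 2 with $k=\lfloor2\beta t_m\rfloor\le\log n$, for which $u\asymp Le^{2\beta\Delta_m}$. By (11) and (A1),
$$ER_m\lesssim1+h^2(\log L+\Delta_m)+L\lesssim L(1+\Delta_m).$$
Since $\sqrt n\,\eta_m=(Y_m-\Gamma_m\xi)/(1+u_m)$, we have $\sqrt n\|\eta_m\|\le R_m^{1/2}+\|\Gamma_m\xi\|$. Also $\Delta_m=\Delta_{m+1}+h_m\le3\Delta_{m+1}$, because $\Delta_{m+1}\ge h_j/2\ge h_m/2$. Therefore
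$$E\sum_{m<j}|\Phi(\eta_m)|\le\sum_{m<j}\|\Gamma_mb\|\,E\|\eta_m\|\lesssim\rho\sum_{m<j}e^{-\Delta_{m+1}/2}(1+3\Delta_{m+1})^{1/2}.$$
The numbers $\Delta_{m+1}$ in this sum are at least one apart, and all are at least $h_j/2\to\infty$. So the bound is $o(\rho)$.

*Step 4: the two central blocks.* Apply Lemma 2 with $m=j$ and $k=k_n$, for which $u\asymp L$. By (10), $|t_j-k_n/(2\beta)|\le2h+O(1)\le\log k_n$, so (A3) applies. By (10) and (11), the first two terms of $r_{j,k_n}$ have expectation $O(e^{4\beta h}+h^2\log L)=o(L)$. Hence $R_j\le2\kappa L+o_P(L)$. For $\eta=\eta_j+\eta_{j+1}$ it follows that
$$\sqrt n\|\eta\|\le R_j^{1/2}+\|(\Gamma_j+\Gamma_{j+1})\xi\|\le\sqrt{2\kappa L}+o_P(\sqrt L).$$
On each cell the $\ell_2$-norm of $\eta$ is at most that of $\theta_0$. On each cell of the two central blocks, $i^{2\beta}$ varies by a factor of at most $e^{2\beta/h_j}$. Hence $\|\eta\|_\beta^2\le e^{2\beta/h_j}Q=Q+o(1)$.

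Choose $a'\in(\kappa,a)$ and $Q'>Q$ so that the constant ratio $\rho_n(\beta,Q',a')/\rho$ is less than one. By Lemma 1(i), $|\Phi(\eta)|\le(1+o(1))\rho_n(\beta,Q',a')$ with probability tending to one. Together with Steps 1–3, this gives $|\Phi(\theta)-\Phi(\theta_0)|\le\rho$ with probability tending to one. $\square$

We now choose the $p_{m,k}$. We need weights $w_{m,k}\ge0$ such that $w_{m,k}=0$ for $m>k$, $\sum_mw_{m,k}\le1$, and, for each $\beta\in B$ as $k\to\infty$,
$$w_{m,k}\ge k^{-d-o(1)}\quad\text{uniformly over }m\text{ with }|t_m-k/(2\beta)|\le\log k.\tag{12}$$
All $m$ in (12) satisfy $m\le t_m+1\le k$ for large $k$. So in the main case $d=1$ we can simply take $w_{m,k}=1/k$ for $m\le k$.

For general $B$ and each integer $s\ge1$, cover $B$ by countably many bounded subsets of $(1/2,\infty)$ of upper box dimension at most $d+1/s$. List the sets of all these covers as $B_1,B_2,\dots$, and put
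$$I_{r,k}=\{m\le k:|t_m-k/(2\alpha)|\le\log k\text{ for some }\alpha\in B_r\},\qquad w_{m,k}=\sum_{r:\,m\in I_{r,k}}\frac{2^{-r}}{|I_{r,k}|}.$$
The $t_m$ are distinct integers, and $\alpha\mapsto k/(2\alpha)$ is $2k$-Lipschitz on $(1/2,\infty)$. Hence $|I_{r,k}|\le(2\log k+5)\,\mathcal P(B_r,1/k)$, which gives (12).

Define priors $\Pi^*$ and $\Pi^K$, $K\ge1$, of the form (7) by
$$\begin{aligned}\Pi^*:&\quad p_{m,k}=\tfrac1{10}\big[(m+k)^{-4}+k^{-1}e^{-\sqrt{\log k}}\,w_{m,k}\big],\\ \Pi^K:&\quad p_{m,k}=\tfrac1{10}\big[(m+k)^{-4}+1\{k=K\}\,e^{-\sqrt{\log K}}\,w_{m,K}\big],\end{aligned}$$
where the second term is zero for $k=0$. The total sums are below $1/2$, because $\sum_{m,k}(m+k)^{-4}=\sum_{s\ge1}s^{-3}<2$ and $\sum_{k\ge1}k^{-1}e^{-\sqrt{\log k}}\le3$.

The last prior mixes the $\Pi^K$. It has an extra component, invisible to $\Phi$, through which the posterior selects the value of $K$ appropriate to $n$. The number of points in a cell tends to infinity with the block index. So we can choose unit vectors $f_1,f_2,\dots$ with disjoint supports such that $\Phi(f_l)=0$ and $f_l$ is supported on two indices of one cell, both at least $e^{4l}$. These vectors are orthogonal to every $H_m$. Put
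$$c_l=le^{-l/2}/\sqrt{\log(l+1)}.$$
Draw $K\ge1$ with probability proportional to $e^{-K^3}$. Given $K$, draw independently $\theta'\sim\Pi^K$ and standard normal $Z'_1,\dots,Z'_K$. Let $\Pi^\circ$ be the law of
$$\theta=\theta'+\sum_{l\le K}Z'_lf_l+\sum_{l>K}c_lf_l.$$

These priors use neither $\beta$ nor $Q$, apart from the set $B$, which may be all of $(1/2,\infty)$.

**Theorem 1.** (i) *For any integers $K_n=\log(n/L)+O(1)$, the sequence $\Pi^{K_n}$ attains $d$ on $B$.*

(ii) *The fixed prior $\Pi^\circ$ attains $d$ on $B$.*

(iii) *The fixed prior $\Pi^*$, which gives mass one to every $\Theta_\beta$, attains $1+d$ on $B$.*

*Proof.* For (i) and (iii) we check the conditions of Lemma 3. The terms $(m+k)^{-4}$ give (A1), and they contribute $O(1/\log n)$ to the sum in (A2). For $\Pi^{K_n}$ the other terms contribute at most $e^{-\sqrt{\log K_n}}\lesssim e^{-\sqrt L}$. For $\Pi^*$ they contribute at most
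$$\sum_{k\ge\sqrt{\log n}}k^{-1}e^{-\sqrt{\log k}}\lesssim\sqrt L\,e^{-\sqrt{L/2}}.$$
So (A2) holds in both cases. By (12), condition (A3) holds for $\Pi^{K_n}$ with $k_n=K_n$ and $\kappa=d$. It holds for $\Pi^*$ with $k_n=\lfloor\log(n/L)\rfloor$ and $\kappa=1+d$.

For (ii), note that $\Phi(\theta)=\Phi(\theta')$ and that the $f_l$ are orthogonal to all $H_m$. So, given $K$, the posterior of $\Phi(\theta)$ is the same as under $\Pi^K$. Put $k=\lfloor\log(n/L)\rfloor$. Part (i) applies to each of the four sequences $k-3,\dots,k$. It therefore suffices to prove that
$$\Pi^\circ(k-3\le K\le k\mid X)\to1\tag{13}$$
in $P_{\theta_0}$-probability, uniformly over $\theta_0\in\Theta_\beta(Q)$.

Compare the law of $V$ under $\Pi^K$ with its law when the second term in $p_{m,k}$ is dropped. Only $V_1,\dots,V_K$ are affected. The density of the first law with respect to the second lies between $1/2$ and $(1+(2K)^4)^K$. Hence the logarithms of the marginal likelihoods of $(Y_m)_{m\ge1}$ under $\Pi^l$ and $\Pi^{l-1}$ differ by $O(l\log l)$, whatever the data.

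Let $x_l=\langle X,f_l\rangle$ and $z_l=\langle\theta_0,f_l\rangle$, so that $|z_l|\le\sqrt Qe^{-2l}$. With probability $1-O(n^{-1/2})$,
$$\sqrt n\,|x_l-z_l|\le(l+\log n)^{1/2}\quad\text{for all }l,$$
and we work on this event. Passing from $K=l-1$ to $K=l$ changes the marginal law of $x_l$ from $\mathcal N(c_l,1/n)$ to $\mathcal N(0,1+1/n)$, and leaves the other $x_{l'}$ unaffected. Consequently, for $l\ge2$,
$$D_l:=\log\frac{\Pi^\circ(K=l\mid X)}{\Pi^\circ(K=l-1\mid X)}=\frac n2(x_l-c_l)^2-3l^2+O(l\log l+\log n).$$
Choose $l_0=l_0(Q)\ge2$ so that $|z_l|\le c_l/10$ for $l\ge l_0$. Note that $L\le ne^{-k}<eL$ and $k\sim\log n$. For large $n$ there are three cases.

- If $2\le l<l_0$, then $D_l\ge-O(\log n)$.
- If $l_0\le l\le k-3$, then $nc_l^2\ge e^3(k-3)^2$, because $l^2e^{-l}$ decreases for $l\ge2$ and $\log(l+1)\le L$. So $D_l\ge(0.81e^3/2-3-o(1))k^2\ge k^2$.
- If $l>k$, then $nc_l^2\le(1+o(1))l^2$. So $D_l\le(1.21/2-3+o(1))l^2\le-l^2$.

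It follows that $\Pi^\circ(K<k-3\mid X)\le ke^{-k^2/2}$ and $\Pi^\circ(K>k\mid X)\le\sum_{l>k}e^{-l^2}$. This proves (13). $\square$

The lower bound for fixed priors rests on the next lemma. When the signal is drawn from the prior, the posterior is eventually accurate at all noise levels simultaneously. Yet among many noise levels and directions there is one in which the noise imitates a sizeable perturbation of the signal. So the posterior must ignore some such perturbation even when it is real.

**Lemma 4.** *Let $\Pi$ be a fixed prior and $S\subset\ell_2$ a Borel set with $\Pi(S)>0$. Let $D\ge2$ be an integer and $0<c<1$. Consider a sequence of finite sets $J$. To each $j\in J$ attach an integer $k_j$, a measurable functional $\Phi_j$, a number $\tau_j>0$, and finitely supported vectors $g_j$ and $b^j$. Suppose that $|J|\to\infty$, $\min_jk_j\to\infty$, and:*

(a) *$D^{k_j}\|g_j\|^2\le2c(1-1/D)\log|J|$, and $g_j\perp g_{j'}$ whenever $j\ne j'$ and $k_j=k_{j'}$;*

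(b) *$|\Phi_j(\theta)-\langle b^j,\theta\rangle|\le\tau_j/4$ for $\theta\in S$, and $D^{-k_j}\|b^j\|^2\le\tau_j^2/(64\log|J|)$.*

*Then, with $n=D^{k_j}$ in the $j$th term,*
$$\min_{j\in J}\ \inf_{\theta_0\in S}E_{\theta_0+g_j}\Pi\big(|\Phi_j(\theta)-\Phi_j(\theta_0)|>\tau_j\,\big|\,X^{(n)}\big)\to0.\tag{14}$$

*Proof.* Let $\vartheta\sim\Pi$, and let $\zeta^1,\zeta^2,\dots$ be standard normal sequences, all independent. Put $n_0=0$ and, for $k\ge1$, $n_k=D^k$ and
$$X^k=\vartheta+n_k^{-1}\sum_{l\le k}(n_l-n_{l-1})^{1/2}\zeta^l.$$
Then $X^k$ follows model (1) with $n=n_k$ and signal $\vartheta$. A covariance computation shows that $(X^l-X^k)_{l<k}$ is independent of $(\vartheta,X^k)$. So $\Pi(S\mid X^k)$ is the conditional probability of $\{\vartheta\in S\}$ given $X^1,\dots,X^k$. Almost surely $X^k\to\vartheta$ coordinatewise. By martingale convergence,
$$\Pi(S\mid X^k)\to1_S(\vartheta)\quad\text{almost surely}.\tag{15}$$

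Let $U_j=\Pi(\theta:|\Phi_j(\theta)-\Phi_j(\vartheta)|>\tau_j\mid X^{k_j})$. By the first part of (b), on $\{\vartheta\in S\}$,
$$U_j\le\Pi(S^c\mid X^{k_j})+1\big\{|\langle b^j,\vartheta-X^{k_j}\rangle|>\tfrac{\tau_j}4\big\}+\Pi\big(|\langle b^j,\theta-X^{k_j}\rangle|>\tfrac{\tau_j}4\,\big|\,X^{k_j}\big).$$
The last two terms have the same expectation. By the second part of (b) and the Gaussian tail bound, it is at most $2|J|^{-2}$. Summing these terms over $j$, and using (15) with bounded convergence for the first term, we get
$$E\big[1_S(\vartheta)\max_jU_j\big]\to0.\tag{16}$$

Put $\mu_j=(n_{k_j}/(1-1/D))^{1/2}g_j$ and $\Lambda_j=\exp(\langle\mu_j,\zeta^{k_j}\rangle-\|\mu_j\|^2/2)$. Weighting by $\Lambda_j$ shifts $\zeta^{k_j}$ by $\mu_j$. It therefore shifts $X^{k_j}$ by $g_j$ and leaves the law of $\vartheta$ unchanged. By (a), the $\Lambda_j$ are independent, have mean one, and satisfy $E\Lambda_j^p\le|J|^{cp(p-1)}$ for $p>1$.

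Choose $p\in(1,2]$ with $cp<1$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_jW_j|^p\le2\sum_jE|W_j|^p$ for independent centred variables $W_j$ and $1\le p\le2$. For $\bar\Lambda=|J|^{-1}\sum_j\Lambda_j$ it gives
$$E|\bar\Lambda-1|^p\lesssim|J|^{(p-1)(cp-1)}\to0.$$
The left side of (14), multiplied by $\Pi(S)$, is at most
$$|J|^{-1}\sum_jE\big[1_S(\vartheta)\Lambda_jU_j\big]\le E\big[1_S(\vartheta)\max_jU_j\big]+E|\bar\Lambda-1|.$$
This tends to zero by (16). $\square$

The next theorem shows that all the constants in Theorem 1 are optimal. Below them the posterior fails with probability tending to one along a subsequence.

**Theorem 2.** (i) *Let $\Pi_n(\cdot\mid X)$ be any data-dependent probability measures, and let $0<a<d$. For every $Q>0$ there is $\beta\in B$ with $\limsup_nF_n(\beta,Q,a)=1$.*

(ii) *Let $\Pi$ be any fixed prior with $\Pi(\Theta_\beta)>0$ for all $\beta\in B$, and let $0<a<1+d$. For every sufficiently large $Q$ there is $\beta\in B$ with $\limsup_nF_n(\beta,Q,a)=1$.*

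*Proof.* (i) Suppose not. Then $B$ is the union over integers $r\ge3$ of the sets
$$\{\beta\in B\cap[\tfrac12+\tfrac1r,r]:F_n(\beta,Q,a)\le1-\tfrac1r\text{ for all }n\ge r\}.\tag{17}$$
One of them, say $A$, has $s=\overline{\dim}A>a$. Take $K$ and $A_K$ as in (6), put $n=\lceil e^K\rceil$, and fix $a_1\in(a,s)$. Write $\rho_\beta=\rho_n(\beta,Q,a)$.

Apply Lemma 1(ii) and shrink the resulting vectors if necessary. This gives a constant $\delta>0$ and, for large $K$ and all $\beta\in A_K$, vectors $g_\beta\in\Theta_\beta(Q)$ with
$$n\|g_\beta\|^2\le2a_1L,\qquad\Phi(g_\beta)=(1+\delta)\rho_\beta.$$
By (5) and the separation of $A_K$, the ratios $\rho_\beta/\rho_{\beta'}$ for $\beta<\beta'$ in $A_K$ tend to infinity uniformly. So the intervals $[\delta\rho_\beta,(2+\delta)\rho_\beta]$ are disjoint for large $K$.

Let $U_\beta=\Pi_n(\Phi(\theta)\in[\delta\rho_\beta,(2+\delta)\rho_\beta]\mid X)$. Then $\sum_\beta U_\beta\le1$, and $E_{g_\beta}U_\beta\ge1/r$ by (17). Under $P_{g_\beta}$, the variable $\log(dP_{g_\beta}/dP_0)$ is normal with mean at most $a_1L$ and variance at most $2a_1L$. So it exceeds $a_1L+L^{2/3}$ with probability $o(1)$, and
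$$E_0U_\beta\ge(1/r-o(1))\,e^{-a_1L-L^{2/3}}=K^{-a_1-o(1)}.$$
Summing over $A_K$ gives $1\ge K^{s-a_1-o(1)}$, a contradiction.

(ii) The set $B$ is a countable union of sets $B'=B\cap[\beta_1,\beta_2]$ with $\beta_1\le\beta_2$ in $B$. Choose one with $1+\dim_PB'>a$. Fix $a<a_1<a_2<1+\dim_PB'$ and an integer $D\ge2$ with $a_1\le a_2(1-1/D)$.

Choose $q$ with $\Pi(\Theta_{\beta_2}(q))>0$. By Egorov's theorem there is a Borel set $S\subset\Theta_{\beta_2}(q)$ such that
$$\Pi(S)>0,\qquad\sup_{\theta\in S}\sum_{i\ge N}i^{2\beta_2}\theta_i^2\to0\quad(N\to\infty).\tag{18}$$
Put $Q'=(\sqrt Q-\sqrt q)^2$. For every sufficiently large $Q$ there is $\delta>0$ such that
$$\rho_n(\beta,Q',a_1)\ge(1+3\delta)\rho_n(\beta,Q,a)\quad\text{for all }\beta\in[\beta_1,\beta_2].$$
Suppose that the claim fails for such a $Q$. Then for some $r$ the intersection $A$ of (17) with $B'$ is nonempty and $s=\overline{\dim}A$ satisfies $1+s>a_2$. With $K$ and $A_K$ as in (6), let
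$$J=\{K+1,\dots,2K\}\times A_K.$$
For large $K$ we have $K^{1+s-o(1)}\le|J|\le K^2$.

For $j=(k,\beta)\in J$ put $k_j=k$ and $n=D^k$, so that $L_n=\log K+O(1)$. Put also $N_j=N_n(\beta)$, $\rho_j=\rho_n(\beta,Q,a)$, $\tau_j=\delta\rho_j$ and $\Phi_j=\Phi$. Lemma 1(ii) gives $g_j\in\Theta_\beta(Q')$, supported within a constant factor of $N_j$, with
$$n\|g_j\|^2\le2a_1L_n,\qquad\Phi(g_j)=(1+2\delta)\rho_j.$$
For equal $k$ and different $\beta$, the numbers $\log N_j$ differ by at least a constant times $\log K$. The supports are therefore disjoint for large $K$. Thus condition (a) of Lemma 4 holds with any $c\in(a_2/(1+s),1)$.

Let $b^j$ be the restriction of $b$ to $i\le\epsilon N_j$, for a constant $\epsilon>0$. By (3), (18) and (5), uniformly in $j$,
$$\sup_{\theta\in S}|\Phi(\theta)-\langle b^j,\theta\rangle|=o(\rho_j),\qquad\frac{\|b^j\|^2}n\lesssim\frac{\epsilon\rho_j^2}{\log K}.$$
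So condition (b) holds for small $\epsilon$ and large $K$, and (14) follows.

On the other hand, $\theta_0+g_j\in\Theta_\beta(Q)$ for every $\theta_0\in S$. If $|\Phi(\theta)-\Phi(\theta_0+g_j)|\le\rho_j$, then $|\Phi(\theta)-\Phi(\theta_0)|\ge2\delta\rho_j>\tau_j$. By (17), every expectation in (14) is therefore at least $1/r$. This is a contradiction. $\square$

**Remark 3.** Take $B=\{\beta\}$. By Theorem 2(ii), the posterior rate of Babenko and Belitser (2009) cannot hold on all balls $\Theta_\beta(Q)$ for any fixed prior with $\Pi(\Theta_\beta)>0$. So the escape of prior mass noticed by Li and Zhao (2002) is not caused by Gaussianity, and mixing does not cure it. Theorem 1(iii) shows that the loss given by Theorem 2(ii) is exact.

**Remark 4.** Theorem 2(i) includes point masses at arbitrary estimators. Hence the posterior median of $\Phi(\theta)$ under $\Pi^\circ$ has the best adaptive constant in probability among all estimators. We make no claim about mean squared risk, where adaptation costs a factor involving $\log n$.

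Finally, we show that a fixed prior charging the Sobolev space cannot have these rates on a set of points of positive measure, even when $\beta$ is known. Let $\Phi_t$ be the functional with $b_i=\phi_i(t)$.

**Theorem 3.** *Let $\Pi$ be a fixed prior with $\Pi(\Theta_\beta)>0$. There are $Q,c_0>0$ such that, for almost every $t\in[0,1]$,*
$$\limsup_{n\to\infty}\sup_{\theta_0\in\Theta_\beta(Q)}E_{\theta_0}\Pi\Big(|\Phi_t(\theta)-\Phi_t(\theta_0)|>c_0\Big(\frac{\log n}n\Big)^{\frac{2\beta-1}{4\beta}}\,\Big|\,X\Big)=1.$$

*Proof.* Take $q$ and $S$ as in (18) with $\beta_2=\beta$, and put $Q=(1+\sqrt q)^2$. Let $n=4^k$ with $k\to\infty$, and let $N=\lfloor(n/\log n)^{1/(2\beta)}/5\rfloor$. Let $g_s$ be the coefficient sequence of the function
$$x\mapsto\Big(\frac{2\log N}{nN}\Big)^{1/2}\sum_{N<l\le2N}\cos(2\pi l(x-s)).$$
Then $n\|g_s\|^2=\log N$ and $\|g_s\|_\beta^2\le(5N)^{2\beta}(\log N)/n\le1$. Also $g_s\perp g_{s'}$ whenever $s-s'\in N^{-1}\mathbb Z\setminus\mathbb Z$. If $|t-s|\le1/(12N)$, all the cosines are at least $1/2$ at $x=t$. Hence
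$$\Phi_t(g_s)\ge\Big(\frac{N\log N}{2n}\Big)^{1/2}\ge3\tau,\qquad\tau=c_0(\log n/n)^{\frac{2\beta-1}{4\beta}},$$
for a suitable $c_0=c_0(\beta)$ and large $n$.

Suppose that the claim fails. Then there are $r$ and a set $\mathcal T\subset[0,1)$ of outer measure $\mu>0$ such that, for $t\in\mathcal T$ and $n\ge r$, the supremum in the theorem is at most $1-1/r$. The set $\mathcal T$ meets at least $12\mu N$ of the intervals $[i/(12N),(i+1)/(12N))$. At least $\mu N$ of these have the same value of $i$ modulo $12$. Index them by $j\in J$, so that $\mu N\le|J|\le N$. Let $s_j$ be the left endpoint of the $j$th interval, and let $y_j$ be a point of $\mathcal T$ in it.

Apply Lemma 4 with $D=4$, $c=3/4$, $k_j=k$, $\tau_j=\tau$, the functionals $\Phi_{y_j}$, the vectors $g_{s_j}$, and $b^j=(\phi_i(y_j)1\{i\le\epsilon N\})_i$. Condition (a) holds because $\log N\le\frac98\log|J|$ for large $n$. For (b), the approximation error on $S$ is $o(\tau)$ by (3) and (18), and $\|b^j\|^2/n\lesssim\epsilon\tau^2/\log n$. So (b) holds for small $\epsilon$, and (14) follows.

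But $\theta_0+g_{s_j}\in\Theta_\beta(Q)$ for $\theta_0\in S$, and $\Phi_{y_j}(g_{s_j})\ge3\tau$. As in the previous proof, every expectation in (14) is at least $1/r$, a contradiction. $\square$
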